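# Minimax density estimation for latent integrated covariance matrices from intraday returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of the daily integrated covariance matrix of $d$ assets is estimated, at a fixed positive definite matrix, from $m\ge\max(d,2)$ intraday returns on each of $n$ days. Log-prices are continuous martingales observed without noise. The spot covariance is bounded and $\gamma$-Hölder within each day, the target density is $s$-Hölder, and the integrated covariances satisfy a mixing condition. With $r=d(d+1)/2$ and $\ell=\log(e+nm^{-s-r/2})$, the minimax root mean squared error in the absence of leverage is shown to be of order
$$
n^{-s/(2s+r)}+(\sqrt{m\ell}+\ell)^{-s}+\mathbf 1_{\{d\ge2\}}\,m^{-(1+2\gamma)s/(s+2)}.
$$
The last term is the exact size of a failure of identification, which occurs for two or more assets but not for one. The rate is attained by an estimator built from Bessel functions of matrix argument. If only the daily realized covariance matrices are retained, the minimax rate is $n^{-s/(2s+r)}+m^{-s/(s+2)}$. If leverage is unrestricted, it is $n^{-s/(2s+r)}+(m^{-1}\log m)^{s/(2s+2)}$ for either type of data. For $s\le 2$, the Wishart kernel density estimator attains these last two rates with a bandwidth that depends on both $n$ and $m$.

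**Keywords:** Bessel function of matrix argument, deconvolution, integrated covariance, leverage, minimax rate, partial identification, realized covariance, Wishart kernel

**2020 MSC:** Primary: 62G07. Secondary: 62C20, 62G20, 62H12, 62P05.

## 1. Introduction

The joint risk of several assets over one trading day is measured by their integrated covariance matrix, the time integral of the spot covariance. Its distribution across days tells how often large variances and high correlations occur together. The matrix itself is never observed. Empirical work, such as Andersen et al. (2001), therefore studies the realized covariance matrix, which is the sum of the outer products of the intraday returns.

### 1.1. Realized versus integrated covariance matrices

Belzile et al. (2025) introduced a Wishart kernel density estimator (KDE) for mixing sequences of positive definite matrices and applied it to a year of realized covariances. They motivate the Euclidean geometry by the limit theorem of Barndorff-Nielsen and Shephard (2004): with $m$ intraday returns, the realized matrix differs from the integrated one by an approximately mixed Gaussian error of order $m^{-1/2}$.

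Their theory concerns the density of the observed matrices, which changes with the sampling frequency. The present paper concerns the density of the integrated matrices and answers three questions.

1. How accurately can this density be estimated from $n$ days with $m$ returns each?
2. Is anything lost by reducing each day to its realized covariance matrix?
3. When is the Wishart KDE an optimal procedure for this purpose?

This is a version of the deconvolution problem for dependent positive definite matrices that Belzile et al. (2025, Section 6) list as open.

### 1.2. Density estimation for the latent matrices

#### 1.2.1. The identification problem

Suppose first that there is no leverage, meaning that the spot covariance is independent of the Brownian motion driving prices. If the spot covariance were constant within each day, the realized matrices would follow a Wishart mixture, whose mixing law is identifiable for $m\ge d$. When it varies, each return has its own covariance matrix $\Sigma$.

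The law of a single return reveals only the laws of the quadratic forms $x^\top\Sigma x$. For $d\ge2$, these do not determine the law of $\Sigma$ (Letac and Massam, 2020, Theorem 4.2). Regularity of the path forces neighboring covariance matrices to be close, which limits this ambiguity but does not remove it. The main task is to measure its effect on the target density.

#### 1.2.2. Proposed solutions

Under the assumptions of Section 2, the minimax risk is the sum of the usual rate $n^{-s/(2s+r)}$ and the following term, in the notation of the abstract.

| Leverage | Data | Additional term | Attained by |
|---|---|---|---|
| None | All returns, $d=1$ | $(\sqrt{m\ell}+\ell)^{-s}$ | Bessel estimator |
| None | All returns, $d\ge2$ | $(\sqrt{m\ell}+\ell)^{-s}+m^{-(1+2\gamma)s/(s+2)}$ | Bessel estimator |
| None | Realized covariances | $m^{-s/(s+2)}$ | Fourier KDE; Wishart KDE if $s\le2$ |
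| Unrestricted | Either | $(m^{-1}\log m)^{s/(2s+2)}$ | Fourier KDE; Wishart KDE if $s\le2$ |

Each lower bound that does not involve $n$ comes from two models under which the data have exactly the same law. The sharpest upper bound comes from an estimator of the characteristic function of the integrated covariance. It multiplies Bessel functions of matrix argument over blocks of about $d$ consecutive returns, and its bias is quadratic in the oscillation of the spot covariance within a block.

#### 1.2.3. Overview of the literature

For one asset, Corradi et al. (2009, 2011) studied kernel estimators of predictive densities of integrated volatility. They gave sufficient conditions under which a realized measure may replace the latent quantity. Deconvolution estimators were proposed by van Es et al. (2003) for spot volatility, and by van Zanten and Zareba (2008) for volatility integrated over one sampling interval. Todorov and Tauchen (2012a,b) estimated the Laplace transform of spot volatility by averaging cosines of returns, and then inverted it. Christensen et al. (2026) studied the copula of spot volatilities.

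Haff et al. (2011) found the logarithmic minimax rate for Wishart mixtures with independent observations and fixed degrees of freedom. Their model corresponds to fixed $m$ and constant intraday paths. The term $(\sqrt{m\ell}+\ell)^{-s}$ above is a deconvolution cost of this familiar kind. Related rates appear in Fan (1992) for small Gaussian errors and in Vinayak et al. (2019) for binomial mixtures.

For scalar panel data, Jochmans and Weidner (2024) derived and corrected a bias of order $1/m$ in the distribution of noisy estimates. They require the error variance to depend smoothly on the latent variable. Here only the target density is assumed to be smooth.

These works do not give minimax rates, or the size of the identified set, when a covariance matrix varies within the day. Two ingredients below are borrowed. The pair of matrix laws in (4.9) is a special case of the construction of Letac and Massam (2020). The unbiasedness of the Bessel function under a constant covariance is a classical identity (Herz, 1955), and for $d=1$ this function is the cosine used by Todorov and Tauchen (2012a).

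### 1.3. Outline

Section 2 defines the model and the estimators. Section 3 states the minimax rates and their consequences for identification and sampling frequency. The proofs are in Section 4, and the lemmas they use are in Section 5. Section 6 lists open questions.

## 2. Definitions and notation

Let $\mathcal S^d$ and $\mathcal S_{++}^d$ be the sets of symmetric and positive definite $d\times d$ real matrices, with Lebesgue measure $\mathrm dX$. Write $r=d(d+1)/2$, $[k]=\{1,\ldots,k\}$ and $\operatorname{etr}(\cdot)=\exp\{\operatorname{tr}(\cdot)\}$. For a matrix, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ denote the determinant, the Frobenius norm and the spectral norm.

For $s>0$, let $s_0=\lceil s\rceil-1$. The Hölder norm $\|f\|_{(s)}$ on $\mathcal S_{++}^d$ is the largest of the supremum norms of the derivatives of order at most $s_0$ and the $(s-s_0)$-Hölder constants of those of order $s_0$.

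Let $B$ be a $d$-dimensional Brownian motion on a filtered probability space, and let $\Sigma$ be a progressively measurable process with values in $\mathcal S_{++}^d$. Day $t$ is the interval $[t-1,t)$. Its returns, realized covariance and integrated covariance are
$$
R_{t,j}=\int_{t-1+(j-1)/m}^{t-1+j/m}\Sigma(u)^{1/2}\,\mathrm dB(u),\qquad
\mathfrak X_t=\sum_{j=1}^mR_{t,j}R_{t,j}^\top,\qquad
\mathfrak V_t=\int_{t-1}^t\Sigma(u)\,\mathrm du .
$$

Fix $s>0$, $\gamma\in[0,1]$, $L>0$, $p\in(2,\infty)$ and $\beta\ge2(p-1)/(p-2)$. The assumptions are as follows.

- **(A1)** Almost surely, $\|\Sigma(u)\|\le L$ for all $u$, and $\|\Sigma(u)-\Sigma(v)\|\le L|u-v|^\gamma$ for distinct $u,v$ in the same day.
- **(A2)** The matrices $\mathfrak V_t$ have a common density $f$ with $\|f\|_{(s)}\le L$.
- **(A3)** For $t\ne t'$, the pair $(\mathfrak V_t,\mathfrak V_{t'})$ has a density $f_{t,t'}$ with $\|f_{t,t'}-f\otimes f\|_p\le L$, and its strong mixing coefficient satisfies $\alpha\{\sigma(\mathfrak V_t),\sigma(\mathfrak V_{t'})\}\le L|t-t'|^{-\beta}$.

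Assumption (A3) is the dependence condition of Belzile et al. (2025, Theorem 3.1), placed on the latent matrices. For $\gamma=0$, (A1) requires no continuity.

Let $\mathcal P_\gamma$ be the class of all models satisfying (A1)–(A3). In this class, the spot covariance may react to past returns in any way. Let $\mathcal P_\gamma^0$ be the subclass without leverage, in which $\Sigma$ and $B$ are independent. Under $\mathcal P_\gamma^0$, and conditionally on the $\sigma$-field $\mathcal G$ generated by $\Sigma$, the returns are independent with
$$
R_{t,j}\sim\mathcal N_d(0,\Sigma_{t,j}/m),
$$
where $\Sigma_{t,j}$ is the average of $\Sigma$ over the $j$th sampling interval of day $t$.

Fix $S\in\mathcal S_{++}^d$. The minimax risk over a class $\mathcal P$ is
$$
\mathcal R_{n,m}(\mathcal P)=\inf_{\hat f}\sup_{\mathsf P\in\mathcal P}\big[\mathsf E\{\hat f-f(S)\}^2\big]^{1/2},
$$
where $\hat f$ ranges over the measurable functions of the returns of the first $n$ days. The risk $\mathcal R^{\rm RC}_{n,m}(\mathcal P)$ is defined in the same way, with $\hat f$ restricted to functions of $\mathfrak X_1,\ldots,\mathfrak X_n$.

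Three estimators are used. Fix a smooth even function $\varphi:\mathcal S^d\to[0,1]$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. For $h\in(0,1]$, put
$$
k_h^{\rm F}(X)=\int_{\mathcal S^d}\operatorname{etr}\{i\Theta(X-S)\}\,\varphi(h\Theta)\,\mathrm d\Theta,
$$
where $\mathrm d\Theta$ is the multiple of Lebesgue measure for which $k_h^{\rm F}$ integrates to $1$. Let $k_h^{\rm W}$ be the density of the $\mathrm{Wishart}_d(1/b+d+1,bS)$ distribution with $b=h^2$. The *Fourier KDE* and the *Wishart KDE* are
$$
\hat f_h^{\,\rm F}(S)=\frac1n\sum_{t=1}^nk_h^{\rm F}(\mathfrak X_t),\qquad
\hat f_h^{\,\rm W}(S)=\frac1n\sum_{t=1}^nk_h^{\rm W}(\mathfrak X_t).
$$

For the third estimator, split $[m]$ into $\lfloor m/d\rfloor$ blocks $\mathcal I$ of consecutive integers, with sizes $k_{\mathcal I}$ between $d$ and $2d-1$. For a complex symmetric matrix $Z$, define
$$
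U_t(Z)=\prod_{\mathcal I}{}_0F_1\Big(\frac{k_{\mathcal I}}2;\ \frac{k_{\mathcal I}}2\,Z\sum_{j\in\mathcal I}R_{t,j}R_{t,j}^\top\Big),\tag{2.1}
$$
where ${}_0F_1$ is the Bessel-type hypergeometric function of matrix argument (Muirhead, 1982, Chapter 7). Only its integral representation (5.3) is needed. For $d=1$, one has $U_t(z)=\prod_j\cosh(\sqrt{2z}\,R_{t,j})$. The *Bessel estimator* is
$$
\hat f_h^{\,\rm B}(S)=\frac1n\sum_{t=1}^n\int_{\mathcal S^d}U_t(i\Theta)\operatorname{etr}(-i\Theta S)\,\varphi(h\Theta)\,\mathrm d\Theta .\tag{2.2}
$$
It is real because $\varphi$ is even.

The notation $u\ll v$ means that $u\le Cv$, and $u\asymp v$ means that $u\ll v\ll u$. Positive constants $c$ and $C$ may depend on $d,s,\gamma,L,p,\beta,S$ and $\varphi$, but never on $n$, $m$, $h$ or the model. Finally, set
$$
\ell=\log(e+nm^{-s-r/2}),\qquad \rho=\mathbf 1_{\{d\ge2\}}\,m^{-1-2\gamma},\qquad e_h(X)=h^{-r}\Big(1+\frac{\|X-S\|}h\Big)^{-r-1}.
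$$

## 3. Main results

All results hold for $n\ge1$, $m\ge\max(d,2)$ and $L\ge L_0$, where $L_0$ depends only on $d$, $s$ and $S$. The restriction on $L$ is needed only for the lower bounds. These already hold for independent and identically distributed (iid) days.

### 3.1. Results without leverage

**Theorem 3.1 (Minimax rate from all returns).** *One has*
$$
\mathcal R_{n,m}(\mathcal P_\gamma^0)\asymp n^{-s/(2s+r)}+(\sqrt{m\ell}+\ell)^{-s}+\mathbf 1_{\{d\ge2\}}\,m^{-(1+2\gamma)s/(s+2)}.
$$
*For a sufficiently large constant $C_0$, the rate is attained by $\hat f_h^{\,\rm B}(S)$ with*
$$
h=\min\Big[1,\ \max\Big\{n^{-1/(2s+r)},\ \frac{C_0}{\sqrt{m\ell}+\ell},\ \rho^{1/(s+2)}\Big\}\Big].\tag{3.1}
$$

The three terms are the costs of sampling finitely many days, of deconvolution, and of the lack of identification. The next theorem shows that the regularity of the paths is of no help once the returns have been aggregated.

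**Theorem 3.2 (Minimax rate from realized covariances).** *For every $d\ge1$ and $\gamma\in[0,1]$,*
$$
\mathcal R_{n,m}^{\rm RC}(\mathcal P_\gamma^0)\asymp n^{-s/(2s+r)}+m^{-s/(s+2)}.
$$
*With $h=\frac13\max\{n^{-1/(2s+r)},m^{-1/(s+2)}\}$, the rate is attained by $\hat f_h^{\,\rm F}(S)$, and also by $\hat f_h^{\,\rm W}(S)$ if $s\le2$.*

When $d\ge2$ and $\gamma=0$, the two rates coincide. In that case, for $s\le2$, no use of the individual returns improves on the rate of the Wishart KDE. In all other cases, aggregation slows the rate when $m\to\infty$ and $m=o\{n^{(s+2)/(2s+r)}\}$.

### 3.2. Results with leverage

**Theorem 3.3 (Minimax rate under unrestricted leverage).** *For every $d\ge1$ and $\gamma\in[0,1]$,*
$$
\mathcal R_{n,m}(\mathcal P_\gamma)\asymp\mathcal R^{\rm RC}_{n,m}(\mathcal P_\gamma)\asymp n^{-s/(2s+r)}+\Big(\frac{\log m}m\Big)^{s/(2s+2)}.
$$
*With $h=\frac13\max\{n^{-1/(2s+r)},(m^{-1}\log m)^{1/(2s+2)}\}$, the rate is attained by $\hat f_h^{\,\rm F}(S)$, and also by $\hat f_h^{\,\rm W}(S)$ if $s\le2$.*

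### 3.3. Identification and sampling frequency

Let $\mathcal D_m(\mathcal P)$ be the supremum of $|f_0(S)-f_1(S)|$ over pairs of models in $\mathcal P$ under which the infinite sequence of returns has the same law. Define $\mathcal D_m^{\rm RC}(\mathcal P)$ in the same way from the sequence $(\mathfrak X_t)_{t\ge1}$. These quantities measure what remains unknown after infinitely many days.

**Corollary 3.4 (Largest diameter of the identified set).** *One has*
$$
\mathcal D_m(\mathcal P_\gamma^0)\asymp\mathbf 1_{\{d\ge2\}}\,m^{-(1+2\gamma)s/(s+2)},\qquad
\mathcal D_m^{\rm RC}(\mathcal P_\gamma^0)\asymp m^{-s/(s+2)},\qquad
\mathcal D_m(\mathcal P_\gamma)\asymp\Big(\frac{\log m}m\Big)^{s/(2s+2)}.
$$
*In particular, the returns identify $f(S)$ throughout $\mathcal P_\gamma^0$ if and only if $d=1$.*

**Corollary 3.5 (Number of intraday returns required).** *Let $n\to\infty$ and $m=m_n$. The minimax risk is of order $n^{-s/(2s+r)}$, as if the integrated matrices were observed, if and only if the corresponding condition below holds.*

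| Risk | Necessary and sufficient condition |
|---|---|
| $\mathcal R_{n,m}(\mathcal P_\gamma^0)$, $d=1$ | $m\gg n^{2/(2s+r)}$ |
| $\mathcal R_{n,m}(\mathcal P_\gamma^0)$, $d\ge2$ | $m\gg n^{\theta/(2s+r)}$, where $\theta=\max\{2,(s+2)/(1+2\gamma)\}$ |
| $\mathcal R^{\rm RC}_{n,m}(\mathcal P_\gamma^0)$ | $m\gg n^{(s+2)/(2s+r)}$ |
| $\mathcal R_{n,m}(\mathcal P_\gamma)$ | $m/\log m\gg n^{(2s+2)/(2s+r)}$ |

**Remark 3.6 (Rough paths).** The second condition changes form at $\gamma=s/4$. For $s=2$, the transition is at the Brownian exponent $\gamma=1/2$. Smaller exponents, which are the subject of the rough volatility literature (Gatheral et al., 2018), raise the required sampling frequency for $d\ge2$ but not for $d=1$.

**Remark 3.7 (Two assets).** Take $d=s=2$, which corresponds to the application and the smoothness assumption of Belzile et al. (2025). Without leverage, the error $n^{-2/7}$ is attainable from all returns once $m\gg n^{2/7}$ if $\gamma\ge1/2$, and once $m\gg n^{4/(7+14\gamma)}$ if $\gamma<1/2$. From realized covariances, it requires $m\gg n^{4/7}$. A rate-optimal Wishart bandwidth for these data is $b\asymp\max(n^{-2/7},m^{-1/2})$. Under unrestricted leverage, $m^{-1/2}$ is replaced by $(m^{-1}\log m)^{1/3}$.

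## 4. Proofs

### 4.1. Preliminaries

**Upper bounds.** Let $k_h$ be $k_h^{\rm F}$ with $h\le1$, or $k_h^{\rm W}$ with $h\le1/3$ and $s\le2$. All bandwidths in Section 3 satisfy $nh^r\gg1$. Lemmas 5.1 and 5.2 then give
$$
\Big\|\frac1n\sum_tk_h(\mathfrak V_t)-f(S)\Big\|_{L^2}\ll h^s+(nh^r)^{-1/2},\qquad
\Big\|\frac1n\sum_te_h(\mathfrak V_t)\Big\|_{L^2}\ll1.\tag{4.1}
$$
Suppose that $Y_1,\ldots,Y_n$ are conditionally independent given $\mathcal G$ and that, for some $a\ge0$ and $M\ge1$,
$$
|\mathsf E(Y_t\mid\mathcal G)-k_h(\mathfrak V_t)|\ll a\,e_h(\mathfrak V_t),\qquad \mathsf E(Y_t^2\mid\mathcal G)\ll M\,e_h(\mathfrak V_t)^2.\tag{4.2}
$$
The variables $Y_t-\mathsf E(Y_t\mid\mathcal G)$ are orthogonal and have variances $O(Mh^{-r})$. Together with (4.1), this yields
$$
\Big\|\frac1n\sum_tY_t-f(S)\Big\|_{L^2}\ll h^s+a+\Big(\frac M{nh^r}\Big)^{1/2}.\tag{4.3}
$$
The following consequence of the triangle inequality will also be used:
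$$
e_h(X+Y)\le e_h(X)\,(1+\|Y\|/h)^{r+1}.\tag{4.4}
$$

**Lower bounds.** Multiplying the returns by $S^{1/2}$ replaces $\Sigma$ by $S^{1/2}\Sigma S^{1/2}$, after a rotation of the Brownian increments. This changes the bounds in (A1) and (A2) by fixed factors, so one may take $S=I_d$.

In each construction the days are iid. Thus (A3) holds, and only the day $[0,1)$ needs to be described. If the data of one day have $\chi^2$-divergence at most $1/n$ under two models, the minimax risk is at least a constant times $|f_1(I_d)-f_0(I_d)|$ (Tsybakov, 2009, Theorem 2.2).

Fix a smooth density $f_*$ that is supported in $\{\|X-I_d\|\le1/8\}$ and equals a constant $a_*>0$ on $\{\|X-I_d\|\le1/16\}$. The symbol $\varepsilon$ denotes a small positive constant depending only on $d$ and $s$. Implied constants do not depend on $\varepsilon$, except when $h^s$ is finally expressed in terms of $n$ and $m$.

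For a smooth $\psi:\mathcal S^d\to[0,1]$ supported in the unit ball, write $\psi_h(X)=\psi\{(X-I_d)/h\}$. Hölder norms are bounded through the elementary implication, valid for $h\le1$,
$$
\|\nabla^jg\|_\infty\le Mh^{-j}\ \text{ for }0\le j\le\lceil s\rceil\quad\Longrightarrow\quad\|g\|_{(s)}\ll Mh^{-s}.\tag{4.5}
$$

Two of the constructions use the following *switching device*. Suppose that, given a matrix $\mathfrak A$, two mechanisms $\sigma\in\{0,1\}$ generate the path and give the data the same conditional law. Let $T_\sigma$ be the linear operator that maps the density of $\mathfrak A$ to that of $\mathfrak V$ under mechanism $\sigma$. Draw $\mathfrak A$ from $f_*$. Model 0 always uses mechanism 0. Model 1 uses mechanism 1 with probability $\psi_h(\mathfrak A)$ and mechanism 0 otherwise. The data have the same law in both models, while for $h\le1/16$,
$$
f_0=T_0f_*,\qquad f_1=f_0+a_*(T_1-T_0)\psi_h.\tag{4.6}
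$$

### 4.2. Proof of Theorem 3.1

**Step 1: the upper bound.** Put $G_t(Z)=U_t(Z)\operatorname{etr}(-Z\mathfrak V_t)$. The $t$th summand of (2.2) is
$$
Y_t=\int G_t(i\Theta)\operatorname{etr}\{i\Theta(\mathfrak V_t-S)\}\,\varphi(h\Theta)\,\mathrm d\Theta,
$$
and replacing $G_t$ by $1$ gives $k_h^{\rm F}(\mathfrak V_t)$. The bandwidth (3.1) satisfies $\rho/h^2\le h^s\le1$. Let $\omega=\min\{1/h,1/(mh^2)\}$. For $\|Z\|\le2/h$, Lemma 5.4 gives
$$
|\mathsf E\{G_t(Z)\mid\mathcal G\}-1|\ll\rho/h^2,\qquad \mathsf E\{|G_t(Z)|^2\mid\mathcal G\}\le e^{C_1\omega},
$$
where $C_1$ does not depend on $C_0$.

Apply Lemma 5.5, conditionally on $\mathcal G$, to the entire functions $\mathsf E(G_t\mid\mathcal G)-1$ and $G_t$. This proves (4.2) with $a=\rho/h^2$ and $M=e^{C_1\omega}$. By (4.3), the risk is at most a constant times
$$
h^s\Big\{1+\Big(\frac{e^{C_1\omega}}{nh^{2s+r}}\Big)^{1/2}\Big\}.\tag{4.7}
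$$

It remains to bound the ratio in (4.7). This is immediate if $h=1$. Otherwise, $1/h\le(\sqrt{m\ell}+\ell)/C_0$. Take $C_0\ge\max(1,8C_1)$. Considering the cases $\ell\le m$ and $\ell>m$ separately gives $\omega\le4\ell/C_0$, so $C_1\omega\le\ell/2$.

If $n\le m^{s+r/2}$, then $\ell\le2$ and $nh^{2s+r}\ge1$, so the ratio is bounded. If $n>m^{s+r/2}$, then $1/h\le2\sqrt m\,\ell$ gives
$$
\frac{e^{C_1\omega}}{nh^{2s+r}}\ll e^{\ell/2}\ell^{2s+r}\,\frac{m^{s+r/2}}n\ll\ell^{2s+r}e^{-\ell/2}\ll1.
$$
Hence the risk is $O(h^s)$, as required.

**Step 2: the first two terms of the lower bound.** Take constant paths, $\Sigma(u)=\mathfrak V$. Write $V=\lambda Q$ with $\lambda=\operatorname{tr}(V)/d$. Then $\mathrm dV=\lambda^{r-1}\,\mathrm d\lambda\,\mathrm dQ$, where $\mathrm dQ$ is a multiple of Lebesgue measure on $\{\operatorname{tr}Q=d\}$, or a unit mass if $d=1$.

Let $w:\mathbb R\to[0,1]$ be smooth and supported in $(-1/2,1/2)$, with $w(0)=1$. For an integer $k\ge1$ with $kh\le\varepsilon$, define
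$$
\zeta(\lambda)=\binom{2k}k^{-1}\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\,w\Big(\frac{\lambda-1}h-j\Big).
$$
The summands have disjoint supports, and their coefficients have modulus at most $1$. Therefore $\zeta(1)=1$, $\|\zeta^{(j)}\|_\infty\ll h^{-j}$ uniformly in $k$, and $\|\zeta\|_1\le3kh$. The support lies in $\{|\lambda-1|\le2kh\}$. As a finite difference of order $2k$, the function $\zeta$ is orthogonal to all polynomials of degree less than $2k$.

Set
$$
f_0=f_*,\qquad f_1(V)=f_*(V)+h^s\lambda^{1-r}\zeta(\lambda)\,\varphi\{(Q-I_d)/h\}.
$$
For small $\varepsilon$, the perturbation is supported where $f_*=a_*$, and $f_1$ is a density. Moreover, $\|f_1\|_{(s)}\ll1$ by (4.5), and $f_1(I_d)-f_0(I_d)=h^s$.

First take $k=1$ and $h=\varepsilon n^{-1/(2s+r)}$. Then $\chi^2(f_1,f_0)\ll h^{2s+r}$, which is at most $1/n$ for small $\varepsilon$. Passing from $\mathfrak V$ to the returns cannot increase the divergence. This gives the term $n^{-s/(2s+r)}$.

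Next take $k=\lceil\ell\rceil$ and $h=\varepsilon/(\sqrt{mk}+k)$. The returns are a function of $(Q,y)$, where $y=(\sqrt m\,Q^{-1/2}R_j)_{j\in[m]}$. Given $(\lambda,Q)$, the vector $y$ has the $\mathcal N_{md}(0,\lambda I_{md})$ density, denoted $\mathrm N_\lambda$. Let $\pi_0$ and $\pi_1$ be the densities of $(Q,y)$ in the two models.

For $\|Q-I_d\|\le h$, the substitution $\theta=1/\lambda$ and Jensen's inequality give
$$
\pi_0(Q,y)\gg \mathrm N_1(y)\int_{1-h}^{1+h}\theta^{md/2}e^{-(\theta-1)\|y\|^2/2}\,\mathrm d\theta\ge2h\,\mathrm N_1(y)(1-h^2)^{md/4}\gg h\,\mathrm N_1(y),
$$
because $mh^2\le1$. A Gaussian integral shows that
$$
\int \frac{\mathrm N_\lambda \mathrm N_{\lambda'}}{\mathrm N_1}\,\mathrm dy=\{1-(\lambda-1)(\lambda'-1)\}^{-md/2}.
$$
Expand this expression in a power series, and bound the rising factorial by $(x)_j/j!\le\{e(1+x/j)\}^j$. One obtains
$$
\begin{aligned}
\chi^2(\pi_1,\pi_0)&\ll h^{2s+r-2}\sum_{j\ge2k}\frac{(md/2)_j}{j!}\Big\{\int\zeta(\lambda)(\lambda-1)^j\,\mathrm d\lambda\Big\}^2\\
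&\ll h^{2s+r}k^2\sum_{j\ge2k}\{4e(k^2+mdk)h^2\}^j.
\end{aligned}\tag{4.8}
$$
The last expression in braces is at most $4ed\varepsilon^2\le e^{-1}$. Hence $\chi^2(\pi_1,\pi_0)\ll\varepsilon^{2s+r}m^{-s-r/2}e^{-k}$, which is at most $1/n$ for small $\varepsilon$ since $k\ge\ell$. This gives the term $h^s\asymp(\sqrt{m\ell}+\ell)^{-s}$.

**Step 3: the identification term.** Let $d\ge2$, and let $\vartheta$ be uniform on $[0,2\pi)$. Define $d\times d$ random matrices that vanish outside the upper left $2\times2$ block, where they equal
$$
\xi^{(0)}=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix},\qquad
\xi^{(1)}=\begin{pmatrix}\cos\vartheta&0\\0&\cos\vartheta\end{pmatrix}.\tag{4.9}
$$
Both have mean zero. For every $x\in\mathbb R^d$, the variables $x^\top\xi^{(0)}x$ and $x^\top\xi^{(1)}x$ both have the law of $(x_1^2+x_2^2)\cos\vartheta$.

Let $\kappa(u)=6u(1-u)\mathbf 1_{[0,1]}(u)$. Given $\mathfrak A$, mechanism $\sigma$ draws independent copies $\xi_1,\ldots,\xi_m$ of $\xi^{(\sigma)}$ and sets
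$$
\Sigma(u)=\mathfrak A+\varepsilon m^{-\gamma}\sum_{j=1}^m\kappa(mu-j+1)\,\xi_j.
$$
For small $\varepsilon$, this path is positive definite. It is bounded and satisfies
$$
\|\Sigma(u)-\Sigma(v)\|\ll m^{-\gamma}\min(1,m|u-v|)\le|u-v|^\gamma,
$$
so (A1) holds. Given $\mathfrak A$, the returns are iid with characteristic function
$$
x\mapsto\exp\{-x^\top\mathfrak Ax/(2m)\}\ \mathsf E\exp\{-\varepsilon m^{-1-\gamma}x^\top\xi^{(\sigma)}x/2\}.
$$
This does not depend on $\sigma$, so the switching device applies.

Under mechanism $\sigma$, one has $\mathfrak V=\mathfrak A+\Xi_\sigma$, where $\Xi_\sigma=\varepsilon m^{-1-\gamma}\sum_j\xi_j$. Thus $T_\sigma g(V)=\mathsf E\,g(V-\Xi_\sigma)$. With $\tau=\varepsilon m^{-1/2-\gamma}$,
$$
\mathsf E\,\Xi_\sigma=0,\qquad\mathsf E\|\Xi_\sigma\|^4\ll\tau^4,\qquad\operatorname{tr}\Xi_0=0,\qquad\mathsf E(\operatorname{tr}\Xi_1)^2=2\tau^2.
$$

Choose $h=\tau^{2/(s+2)}$ and $\psi(X)=d^{-1}(\operatorname{tr}X)^2\varphi(X)$. Both $h$ and $\tau/h$ are small when $\varepsilon$ is small. The density $f_0$ is a mixture of translates of $f_*$, so $\|f_0\|_{(s)}\ll1$. By (4.6) and Lemma 5.6,
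$$
\|f_1-f_0\|_{(s)}\ll\tau^2h^{-s-2}=1.
$$
Both models therefore belong to $\mathcal P_\gamma^0$.

Finally, $T_0\psi_h(I_d)=0$ because $\Xi_0$ has trace zero. On the other hand,
$$
T_1\psi_h(I_d)\ge\frac{\mathsf E\big[(\operatorname{tr}\Xi_1)^2\mathbf 1_{\{\|\Xi_1\|\le h/2\}}\big]}{dh^2}\ge\frac{2\tau^2-4dh^{-2}\,\mathsf E\|\Xi_1\|^4}{dh^2}\gg\frac{\tau^2}{h^2}=h^s.
$$
The returns have the same law in the two models, and $f_1(I_d)-f_0(I_d)\gg m^{-(1+2\gamma)s/(s+2)}$. The largest of the three lower bounds is of the same order as their sum. ∎

### 4.3. Proof of Theorem 3.2

**Upper bound.** Given $\mathcal G$, the errors $\mathfrak E_t=\mathfrak X_t-\mathfrak V_t$ are independent and centered. By Lemma 5.3, $\mathsf E(\|\mathfrak E_t\|^q\mid\mathcal G)\ll m^{-q/2}$ for each fixed $q$. Taylor's formula, Lemma 5.1 and (4.4) give
$$
\begin{aligned}
|k_h(\mathfrak X_t)-k_h(\mathfrak V_t)-\langle\nabla k_h(\mathfrak V_t),\mathfrak E_t\rangle|&\ll h^{-2}\|\mathfrak E_t\|^2(1+\|\mathfrak E_t\|/h)^{r+1}e_h(\mathfrak V_t),\\
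|k_h(\mathfrak X_t)|&\ll(1+\|\mathfrak E_t\|/h)^{r+1}e_h(\mathfrak V_t).
\end{aligned}
$$
Since $h\gg m^{-1/2}$, condition (4.2) holds for $Y_t=k_h(\mathfrak X_t)$ with $a=1/(mh^2)$ and $M=1$. By (4.3), the risk is at most a constant times
$$
h^s+(mh^2)^{-1}+(nh^r)^{-1/2}\ll h^s.
$$

**Lower bound.** The term $n^{-s/(2s+r)}$ follows from Theorem 3.1. For the other term, let $\Xi$ be the random matrix of Lemma 5.7, taken independent of $\mathfrak A$. Consider the mechanisms
$$
\sigma=0:\quad\Sigma(u)=\{1+\varepsilon(2u-1)\}\,\mathfrak A,\qquad\qquad
\sigma=1:\quad\Sigma(u)=\mathfrak A^{1/2}(I_d+\Xi)\,\mathfrak A^{1/2}.
$$
Both satisfy (A1) for every $\gamma\in[0,1]$. By Lemma 5.7(i), they give $\mathfrak X$ the same conditional law. The operator $T_0$ is the identity, and $T_1$ is given by Lemma 5.7(iii).

Apply the switching device with $\tau=\varepsilon m^{-1/2}$, $h=\tau^{2/(s+2)}$ and $\psi(X)=\|X\|^2\varphi(X)$. Lemmas 5.6 and 5.7(ii) give $\|f_1-f_0\|_{(s)}\ll1$, and $T_0\psi_h(I_d)=0$.

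Since $\|\Xi\|_{\rm op}\le1/2$, one has $\frac23\|\Xi\|\le\|(I_d+\Xi)^{-1}-I_d\|\le2\|\Xi\|$. Hence
$$
T_1\psi_h(I_d)\gg h^{-2}\,\mathsf E\big[\|\Xi\|^2\mathbf 1_{\{\|\Xi\|\le h/4\}}\big]\ge h^{-2}\big(\mathsf E\|\Xi\|^2-16h^{-2}\,\mathsf E\|\Xi\|^4\big)\gg\frac{\tau^2}{h^2}=h^s.
$$
The realized covariances have the same law in the two models, and $f_1(I_d)-f_0(I_d)\gg m^{-s/(s+2)}$. ∎

### 4.4. Proof of Theorem 3.3

Since $\mathcal R_{n,m}\le\mathcal R^{\rm RC}_{n,m}$, it suffices to bound the latter from above and the former from below.

**Upper bound.** Let $\eta=C_2(m^{-1}\log m)^{1/2}$. By Lemma 5.3, the constant $C_2$ can be chosen so that $\mathsf P(\|\mathfrak X_t-\mathfrak V_t\|>\eta)\ll m^{-r-1}$. Since $\eta\ll h$, Lemma 5.1 and (4.4) give the pathwise bound
$$
|k_h(\mathfrak X_t)-k_h(\mathfrak V_t)|\ll\frac\eta h\,e_h(\mathfrak V_t)+h^{-r}\mathbf 1_{\{\|\mathfrak X_t-\mathfrak V_t\|>\eta\}}.
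$$
The last term has $L^2$ norm $O(m^{-1/2})$, because $h^{-r}\ll m^{r/2}$. By (4.1), the risk is at most a constant times $h^s+(nh^r)^{-1/2}+\eta/h\ll h^s$.

**Lower bound.** The term $n^{-s/(2s+r)}$ again follows from Theorem 3.1. Put $\tau=\varepsilon(m^{-1}\log m)^{1/2}$ and $h=\tau^{1/(s+1)}$. Let $J$ be uniform on $\{0,1\}$. With $\kappa$ as in Section 4.2, set
$$
\Sigma(u)=\{1+3\tau J\kappa(3u)\}I_d+8(u-\tfrac12)_+(\mathfrak A-I_d),\qquad\text{so that}\qquad\mathfrak V=\mathfrak A+\tau JI_d.
$$
Let $Y$ collect the first $\lfloor m/2\rfloor$ returns. They are known at time $u_0=\lfloor m/2\rfloor/m\in[1/3,1/2]$. The matrix $\mathfrak A$ will be drawn at time $u_0$ from a law depending on $(J,Y)$, with $\|\mathfrak A-I_d\|\le1/8$. The variable $J$ and all auxiliary randomization are independent of $B$ and are included in the initial $\sigma$-field. The path is then adapted, positive definite, bounded and uniformly Lipschitz.

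Let $q_j$ be the density of $Y$ given $J=j$. These are centered Gaussian product densities whose variances have ratios $1+O(\tau)$. Their Kullback–Leibler divergence is therefore at most $Cm\tau^2$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6),
$$
\nu:=\int\min(q_0,q_1)\ge\tfrac12m^{-C\varepsilon^2}.
$$
Take $\psi(X)=\frac12\{1-\operatorname{tr}(X)/d\}\varphi(X)$. Put $g=a_*\psi_h\le f_*$ and $\mu=\int g$. Since $\mu\ll h^r\le(\varepsilon m^{-1/4})^{r/(s+1)}$, one has $\mu\le\min(\nu,1/2)$ for all $m\ge2$ when $\varepsilon$ is small.

Define an event $E$, by auxiliary randomization, through
$$
\mathsf P(E\mid J,Y)=\frac\mu\nu\,\frac{\min(q_0,q_1)(Y)}{q_J(Y)}.
$$
Then, for both values of $j$,
$$
\mathsf P(E,\ J=j,\ Y\in\mathrm dy)=\frac\mu{2\nu}\min(q_0,q_1)(y)\,\mathrm dy.\tag{4.10}
$$
Given $J$, $Y$ and whether $E$ occurs, draw $\mathfrak A$ from the following density.

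| | $E,\ J=0$ | $E,\ J=1$ | $E^c,\ J=0$ | $E^c,\ J=1$ |
|---|---|---|---|---|
| Model 0 | $g/\mu$ | $f_*$ | $(f_*-g)/(1-\mu)$ | $f_*$ |
| Model 1 | $f_*$ | $g/\mu$ | $(f_*-g)/(1-\mu)$ | $f_*$ |

The models differ by an exchange of the first two columns. By (4.10), the pair $(Y,\mathfrak A)$ has the same law in both. After time $u_0$, the path depends only on $\mathfrak A$, and the Brownian increments are independent of $(Y,\mathfrak A)$. Hence the full vector of returns has the same law in both models.

Let $\Delta=g-\mu f_*$. In model 0, the density of $\mathfrak A$ given $J$ is $f_*$. In model 1, it is $f_*-\Delta$ given $J=0$ and $f_*+\Delta$ given $J=1$. Consequently,
$$
f_0(V)=\tfrac12\{f_*(V)+f_*(V-\tau I_d)\},\qquad f_1(V)-f_0(V)=\tfrac12\{\Delta(V-\tau I_d)-\Delta(V)\}.
$$
The derivatives of order $j$ of the difference are $O(\tau h^{-j-1})$. By (4.5), $\|f_1-f_0\|_{(s)}\ll\tau h^{-s-1}=1$, so both models belong to $\mathcal P_\gamma$. Since $\tau/h$ is small and $f_*$ is constant near $I_d$,
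$$
f_1(I_d)-f_0(I_d)=\frac{a_*}2\{\psi(-\tau I_d/h)-\psi(0)\}=\frac{a_*\tau}{4h}\asymp\Big(\frac{\log m}m\Big)^{s/(2s+2)}.\qquad∎
$$

### 4.5. Proof of Corollaries 3.4 and 3.5

If the data have the same law under two models, every estimator has risk at least $|f_0(S)-f_1(S)|/2$ under one of them. Letting $n\to\infty$ in the three theorems gives the upper bounds in Corollary 3.4. The lower bounds are supplied by the pairs of models in Step 3 of Section 4.2 and in Sections 4.3 and 4.4.

For Corollary 3.5, compare each additional term with $n^{-s/(2s+r)}$. Only the term involving $\ell$ needs comment. With $N=nm^{-s-r/2}$, one has
$$
n^{1/(2s+r)}=\sqrt m\,N^{1/(2s+r)},\qquad\sqrt m\le\sqrt{m\ell}+\ell\le2\sqrt m\,\log(e+N).
$$
Thus $(\sqrt{m\ell}+\ell)^{-s}\ll n^{-s/(2s+r)}$ if and only if $N$ is bounded. ∎

## 5. Technical lemmas

The first lemma collects the properties shared by the two kernels.

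**Lemma 5.1.** *Let $k_h=k_h^{\rm F}$ with $h\le1$, or $k_h=k_h^{\rm W}$ with $h\le1/3$ and $s\le2$. Then $k_h$ is continuous on the closure of $\mathcal S_{++}^d$, and $\|\nabla^jk_h\|\ll h^{-j}e_h$ on $\mathcal S_{++}^d$ for $j\in\{0,1,2\}$. Under (A2), $|\int k_hf-f(S)|\ll h^s$.*

*Proof.* One has $k_h^{\rm F}(X)=h^{-r}K\{(X-S)/h\}$ for a Schwartz function $K$, which gives the derivative bounds. All moments of $K$ of positive order vanish, because $\varphi$ is constant near $0$. Extend $f$ by zero, and let $P$ be its Taylor polynomial of degree $s_0$ at $S$. Since $S$ is an interior point of the cone, $|f(X)-P(X)|\ll\|X-S\|^s$ on all of $\mathcal S^d$. The bias bound follows.

For the Wishart kernel, write
$$
k_h^{\rm W}(X)=k_h^{\rm W}(S)\,e^{-D(X)/(2b)},\qquad D(X)=\sum_{i=1}^d(x_i-1-\log x_i),
$$
where the $x_i$ are the eigenvalues of $S^{-1}X$. By Belzile et al. (2025, Lemma 5.1), $k_h^{\rm W}(S)\ll h^{-r}$.

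The inequality $1/x_i\le e^{1+D}$ gives $\|X^{-1}\|\ll e^D$. As $\nabla D=S^{-1}-X^{-1}$, it follows that $\|\nabla D\|\ll\|X-S\|e^D$ and $\|\nabla^2D\|\ll e^{2D}$. With $y=\|X-S\|/h$ and $b\le1/9$, one obtains
$$
\|\nabla^jk_h^{\rm W}(X)\|\ll h^{-r-j}(1+y)^2e^{-D/(4b)},\qquad j\in\{0,1,2\}.
$$
Moreover, $D\gg\min(\|X-S\|,\|X-S\|^2)$, so $D/b\gg\min(y,y^2)$. This proves the derivative bounds.

If $\mathfrak W$ has density $k_h^{\rm W}$, then $\mathsf E\,\mathfrak W-S=b(d+1)S$ and $\mathsf E\|\mathfrak W-S\|^2\ll b$. For $s\le2$, this gives $|\mathsf Ef(\mathfrak W)-f(S)|\ll b+b^{s/2}\ll h^s$. ∎

The second lemma is the usual covariance-splitting argument; see Bosq (1998) and Belzile et al. (2025).

**Lemma 5.2.** *Under (A2) and (A3), if $h\le1$ and $|g|\le e_h$ on $\mathcal S_{++}^d$, then $\mathsf E|g(\mathfrak V_t)|\ll1$ and $\mathsf{Var}\{n^{-1}\sum_tg(\mathfrak V_t)\}\ll(nh^r)^{-1}$.*

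*Proof.* Since $f\le L$, one has $\mathsf E|g(\mathfrak V_t)|\ll1$ and $\mathsf E\,g(\mathfrak V_t)^2\ll h^{-r}$. Let $1/p+1/q=1$. By Hölder's and Billingsley's inequalities, the absolute covariance at lag $k$ is at most a constant times
$$
\min\big(\|e_h\|_q^2,\ \|e_h\|_\infty^2k^{-\beta}\big)\ll\min\big(h^{-2r/p},\ h^{-2r}k^{-\beta}\big).
$$
Splitting the sum over $k$ at $h^{-2r/(q\beta)}$ gives a total of order at most $h^{-2r/p-2r/(q\beta)}$. The condition on $\beta$ states that $1/p+1/(q\beta)\le1/2$, so this total is $O(h^{-r})$. ∎

The third lemma controls the error of the realized covariance, with or without leverage.

**Lemma 5.3.** *Under (A1), $\mathsf P(\|\mathfrak X_t-\mathfrak V_t\|>x)\le C\exp\{-cm\min(x,x^2)\}$ for all $x>0$. Without leverage, the same bound holds conditionally on $\mathcal G$.*

*Proof.* The error is the sum of the martingale differences $R_{t,j}R_{t,j}^\top-\Sigma_{t,j}/m$. The exponential martingale shows that, given the past, each coordinate of $\sqrt m\,R_{t,j}$ is sub-Gaussian with variance proxy $L$. Any entry $\delta$ of a martingale difference is therefore centered and sub-exponential at scale $1/m$. This gives $\mathsf E(e^{\lambda\delta}\mid\text{past})\le e^{C\lambda^2/m^2}$ for $|\lambda|\le cm$. Iterated conditioning and Chernoff's bound give the result. Without leverage, the same argument applies given $\mathcal G$. ∎

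The fourth lemma is the key to Theorem 3.1. It shows that $U_t(Z)$ is a nearly unbiased estimator of $\operatorname{etr}(Z\mathfrak V_t)$.

**Lemma 5.4.** *Assume (A1) and no leverage. Then $G_t(Z)=U_t(Z)\operatorname{etr}(-Z\mathfrak V_t)$ is entire, and for every complex symmetric $Z$,*
$$
|\mathsf E\{G_t(Z)\mid\mathcal G\}-1|\le\exp(C\rho\|Z\|^2)-1,\tag{5.1}
$$
$$
\mathsf E\{|G_t(Z)|^2\mid\mathcal G\}\le\exp\{C\min(\|Z\|,\|Z\|^2/m)\}.\tag{5.2}
$$

*Proof.* Work conditionally on $\mathcal G$ and drop the index $t$. Fix a block $\mathcal I$ of size $k\ge d$, and let $F_{\mathcal I}(Z)$ be the corresponding factor of (2.1).

Let $H$ consist of the first $d$ rows of a Haar distributed $k\times k$ orthogonal matrix. Its columns $H_j\in\mathbb R^d$, indexed by $j\in\mathcal I$, satisfy
$$
\sum_{j\in\mathcal I}H_jH_j^\top=I_d,\qquad\mathsf E_H(H_jH_j^\top)=I_d/k.
$$
By the Autonne–Takagi factorization, $Z=A^\top A$ for a complex $d\times d$ matrix $A$ with $\|A\|_{\rm op}^2=\|Z\|_{\rm op}$.

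For a real $d\times k$ matrix $Y$, Theorem 7.4.1 of Muirhead (1982) states that $\mathsf E_H\operatorname{etr}(H^\top Y)={}_0F_1(k/2;YY^\top/4)$. Comparing homogeneous terms extends this identity to complex $Y$. Since ${}_0F_1$ depends only on the eigenvalues of its argument,
$$
F_{\mathcal I}(Z)=\mathsf E_H\exp\Big(\sqrt{2k}\sum_{j\in\mathcal I}H_j^\top AR_j\Big).\tag{5.3}
$$
The expansion of (5.3) is a series of homogeneous polynomials in $Z$ that converges locally uniformly, so $F_{\mathcal I}$ is entire.

Let $\bar\Sigma$ be the average of the $\Sigma_j$ over the block. Put $G_{\mathcal I}(Z)=F_{\mathcal I}(Z)\operatorname{etr}(-kZ\bar\Sigma/m)$. These variables are independent across blocks, and their product is $G(Z)$. The Gaussian moment generating function and Fubini's theorem give
$$
\mathsf E\,F_{\mathcal I}(Z)=\mathsf E_H\exp\Big(\frac km\sum_{j\in\mathcal I}H_j^\top A\Sigma_jA^\top H_j\Big).
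$$
For every value of $H$, one has $\sum_jH_j^\top A\bar\Sigma A^\top H_j=\operatorname{tr}(Z\bar\Sigma)$. Therefore
$$
\mathsf E\,G_{\mathcal I}(Z)=\mathsf E_H\,e^\eta,\qquad\eta=\frac km\sum_{j\in\mathcal I}H_j^\top A(\Sigma_j-\bar\Sigma)A^\top H_j.
$$

The first-order term cancels, because
$$
\mathsf E_H\,\eta=m^{-1}\sum_{j\in\mathcal I}\operatorname{tr}\{Z(\Sigma_j-\bar\Sigma)\}=0.
$$
By (A1), $|\eta|\le x:=C\|Z\|m^{-1-\gamma}$. If $d=1$, the blocks are singletons and one can take $x=0$. It follows that
$$
|\mathsf E\,G_{\mathcal I}(Z)-1|\le e^x-1-x\le e^{x^2}-1.\tag{5.4}
$$
There are at most $m$ blocks, and $|\prod(1+a_i)-1|\le\prod(1+|a_i|)-1$. This proves (5.1).

For (5.2), put $z=\|Z\|/m$ and $N=\sqrt m\sum_{j\in\mathcal I}\|R_j\|$. Then $\mathsf E\,e^{\lambda N}\le Ce^{C\lambda^2}$ for $\lambda\ge0$, and (5.3) gives
$$
|G_{\mathcal I}(Z)|\le\exp(C\sqrt z\,N+Cz).\tag{5.5}
$$
If $z\ge1$, this yields $\mathsf E|G_{\mathcal I}(Z)|^2\le e^{Cz}$.

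If $0<z<1$, apply the Schwarz lemma to $w\mapsto G_{\mathcal I}(wZ/z)-1$ on the unit disk. By (5.5), $|G_{\mathcal I}(Z)-1|\le z(1+e^{CN+C})$. Together with (5.4) and $x\ll z$, this gives
$$
\mathsf E|G_{\mathcal I}|^2=1+2\operatorname{Re}\mathsf E(G_{\mathcal I}-1)+\mathsf E|G_{\mathcal I}-1|^2\le1+Cz^2.
$$
In both cases, $\mathsf E|G_{\mathcal I}(Z)|^2\le\exp\{C\min(z,z^2)\}$. Multiplying over the blocks proves (5.2). ∎

The fifth lemma turns bounds at complex frequencies into decay away from $S$.

**Lemma 5.5.** *Let $g$ be a random entire function of a complex symmetric matrix, with $\|g(Z)\|_{L^2}\le M$ for $\|Z\|\le2/h$. Then, for every $X\in\mathcal S^d$,*
$$
\Big\|\int g(i\Theta)\operatorname{etr}\{i\Theta(X-S)\}\,\varphi(h\Theta)\,\mathrm d\Theta\Big\|_{L^2}\ll M\,e_h(X).
$$

*Proof.* Apply Cauchy's formula on circles of radius $1/h$, followed by Minkowski's inequality. For $j\le r+1$, every directional derivative of order $j$ of $\Theta\mapsto g(i\Theta)\varphi(h\Theta)$ then has $L^2$ norm $O(Mh^j)$. This function is supported in a ball of volume $O(h^{-r})$, so the left-hand side is $O(Mh^{-r})$. If $X\ne S$, integrating by parts $r+1$ times in the direction of $X-S$ gains the factor $(h/\|X-S\|)^{r+1}$. ∎

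The sixth lemma shows that a small centered perturbation has only a second-order effect on a bump function.

**Lemma 5.6.** *Let $\Xi$ be a random symmetric matrix with $\|\Xi\|_{\rm op}\le1/2$, $\mathsf E\,\Xi=0$ and $\mathsf E\|\Xi\|^2\ll\tau^2$. Let $T$ be either the operator $Tg(V)=\mathsf E\,g(V-\Xi)$ or the operator*
$$
Tg(V)=\mathsf E\big[\,|I_d+\Xi|^{-(d+1)/2}\,g\{V^{1/2}(I_d+\Xi)^{-1}V^{1/2}\}\big].\tag{5.6}
$$
*For $\psi_h$ as in Section 4.1, with $\psi$ fixed and $h\le1/16$, one has $\|T\psi_h-\psi_h\|_{(s)}\ll\tau^2h^{-s-2}$.*

*Proof.* In both cases, $T\psi_h(V)=\mathsf E\,\Phi(V,\Xi)$ with $\Phi(V,0)=\psi_h(V)$. On $\{\|\Xi\|_{\rm op}\le1/2\}$, all derivatives of $\Phi$ of total order $j$ are $O(h^{-j})$. For (5.6), this uses the fact that $\Phi$ vanishes unless $V$ lies in a fixed compact subset of $\mathcal S_{++}^d$, where the square root is smooth.

Expand $\nabla_V^j\Phi(V,\Xi)$ to first order in $\Xi$. The linear term has mean zero, so $\|\nabla^j(T\psi_h-\psi_h)\|_\infty\ll\tau^2h^{-j-2}$. The conclusion follows from (4.5). ∎

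The last lemma shows that a realized covariance cannot distinguish an intraday trend from a random constant level. Part (i) rests on the classical commutativity of convolution for orthogonally invariant laws on the cone; see, e.g., Haff et al. (2011, Section 7.1).

**Lemma 5.7.** *Let $m\ge\max(d,2)$, $0<\varepsilon\le1/2$ and $v_j=(2j-1)/m-1$ for $j\in[m]$. Let $H$ consist of the first $d$ rows of a Haar distributed $m\times m$ orthogonal matrix, and put $\Xi=\varepsilon H\operatorname{diag}(v_1,\ldots,v_m)H^\top$.*

*(i) For fixed $A\in\mathcal S_{++}^d$, and with $\Xi$ independent of $B$, the paths $\{1+\varepsilon(2u-1)\}A$ and $A^{1/2}(I_d+\Xi)A^{1/2}$ give the realized covariance the same law.*

*(ii) One has $\|\Xi\|_{\rm op}\le\varepsilon$, $\mathsf E\,\Xi=0$, $\mathsf E\|\Xi\|^2\asymp\varepsilon^2/m$ and $\mathsf E\|\Xi\|^4\ll\varepsilon^4/m^2$.*

*(iii) If $\mathfrak A$ has density $g$ and is independent of $\Xi$, then $\mathfrak A^{1/2}(I_d+\Xi)\mathfrak A^{1/2}$ has the density (5.6).*

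*Proof.* Write $\mathfrak M=I_d+\Xi$. Its law is invariant under orthogonal conjugation.

(i) Let $\Gamma$ be a $d\times m$ standard Gaussian matrix, and put $\mathfrak N=\Gamma\Gamma^\top/m$. By right orthogonal invariance, $\Gamma=(m\mathfrak N)^{1/2}H$, where $H$ is distributed as in the statement and is independent of $\mathfrak N$. For the first path, the realized covariance has the law of
$$
m^{-1}A^{1/2}\,\Gamma\operatorname{diag}(1+\varepsilon v_j)\,\Gamma^\top A^{1/2}=A^{1/2}\,\mathfrak N^{1/2}\mathfrak M\,\mathfrak N^{1/2}A^{1/2}.
$$
For the second path, it has the law of $A^{1/2}\mathfrak M^{1/2}\mathfrak N\,\mathfrak M^{1/2}A^{1/2}$. The matrices $\mathfrak N^{1/2}\mathfrak M\,\mathfrak N^{1/2}$ and $\mathfrak M^{1/2}\mathfrak N\,\mathfrak M^{1/2}$ have the same eigenvalues, and both have orthogonally invariant laws. Their laws therefore coincide.

(ii) One has $|v_j|\le1$, $\sum v_j=0$ and $\sum v_j^2=(m^2-1)/(3m)\asymp m$. The first two claims follow.

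For a unit vector $x$, the vector $H^\top x$ is uniform on the sphere. Let $y\sim\mathcal N_m(0,I_m)$. Since $\|y\|$ and $y/\|y\|$ are independent,
$$
\mathsf E(x^\top\Xi x)^q=\varepsilon^q\,\frac{\mathsf E\{\sum_jv_j(y_j^2-1)\}^q}{\mathsf E\|y\|^{2q}}.
$$
For $q=2$, this equals $2\varepsilon^2\sum v_j^2/\{m(m+2)\}\asymp\varepsilon^2/m$. For $q=4$, it is $O(\varepsilon^4/m^2)$. Polarization gives the stated bounds.

(iii) The map $x\mapsto xx^\top$ sends a suitably normalized Haar measure $\mathrm dx$ on the unimodular group $GL_d(\mathbb R)$ to $|V|^{-(d+1)/2}\,\mathrm dV$. Put $\tilde g(V)=|V|^{(d+1)/2}g(V)$. For a nonnegative measurable $F$, the orthogonal invariance of $\mathfrak M$ and the substitution $y=x\mathfrak M^{1/2}$ give
$$
\mathsf E\,F(\mathfrak A^{1/2}\mathfrak M\,\mathfrak A^{1/2})=\mathsf E\int\tilde g(xx^\top)F(x\mathfrak Mx^\top)\,\mathrm dx=\int F(yy^\top)\,\mathsf E\,\tilde g(y\mathfrak M^{-1}y^\top)\,\mathrm dy.
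$$
By orthogonal invariance again, $y$ may be replaced by $(yy^\top)^{1/2}$ in the last expectation. Returning to Lebesgue measure yields (5.6). ∎

## 6. Future directions

First, the bandwidths in Section 3 depend on $s$, and (3.1) also depends on $\gamma$ and $L$. Data-driven selection is not treated here. The usual selection rules would have to account for the bias term $\rho/h^2$, which grows as the bandwidth shrinks.

Second, the model excludes drift, price jumps, microstructure noise and asynchronous trading. The lower bounds remain valid in any larger class that contains the present one, but the upper bounds would need new arguments. The same applies to unbounded spot covariances and to random Hölder constants, as in fractional volatility models.

Third, Theorems 3.1 and 3.3 describe two extremes, no leverage and arbitrary leverage. The rates under a structured form of leverage are unknown.

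Fourth, the point $S$ is fixed inside the cone. Near the boundary, both the Wishart kernel and the error of the realized covariance become strongly anisotropic. The size of the identified set as $S$ approaches a singular matrix remains to be determined.
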